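\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\YN}{\cY_{\mathrm N}}
\newcommand{\Yw}{\cY^{\geq}}
\newcommand{\Ys}{\cY^{>}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\cp}{\mathbf{P}}
\newcommand{\cnp}{\mathbf{NP}}

\title{Certificate-sensitive Complexity of\\ Multiobjective Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
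\maketitle

\begin{abstract}
The multiobjective $s$-$t$-path problem has no output-sensitive algorithm unless $\cp=\cnp$.
We ask whether one can at least keep up with a clairvoyant algorithm that creates only the labels needed to certify the Pareto-front.
For every fixed number of objectives, we compute the front in time polynomial in the input size and the size of the smallest certificate, even if the certificate may use weighted-sum bounds to discard strictly dominated paths.
For two objectives, the running time is linear in the size of the smallest label certificate, and an approximate min-max theorem describes this size.
If the number of objectives is part of the input, no certifying algorithm has a polynomial guarantee of this kind unless $\cp=\cnp$.
\end{abstract}

\section{Introduction}

An algorithm is \emph{output-sensitive} if its running time is polynomial in the sizes of its input and its output.
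\citet{BEMM} point out that two versions of the multiobjective shortest path problem differ in this respect.
The algorithm of \citet{Martins} is output-sensitive if we want the Pareto-fronts from a source to all nodes.
For a single target, no algorithm is output-sensitive unless $\cp=\cnp$.
They also note that modern labeling algorithms try to avoid unnecessary labels at intermediate nodes.

This paper asks which labels are necessary on a given instance, and whether an algorithm can get by with roughly that many.
Throughout, $0\in\NN$, vectors are compared componentwise, and $A\up:=A+\RR^d_{\geq0}$ for $A\subseteq\RR^d$.

\begin{definition}[Multiobjective $s$-$t$-Path Problem (MOSP)]
An instance $I$ consists of a directed graph $G=(V,E)$, nodes $s\neq t$ with $t$ reachable from $s$, and costs $c\colon E\to\NN^d$.
The task is to list the \emph{Pareto-front} $\YN$, the set of minimal cost vectors of $s$-$t$-paths.
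We write $\Yw:=\YN\up$ and $\Ys:=\Yw\setminus\YN$.
\end{definition}

\begin{definition}[Label Certificate]
A \emph{label certificate} is a family of finite sets $\Pi_v\subseteq\NN^d$, $v\in V$, such that
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item $0\in\Pi_s$,
\item $\Pi_u+c(e)\subseteq\Pi_v\up$ for every arc $e=(u,v)$, and
\item $\Pi_t\subseteq\Yw$.
\end{enumerate}
Its \emph{size} is $\sum_v|\Pi_v|$. The smallest possible size is denoted by $\kappa=\kappa(I)$.
\end{definition}

By (C1) and (C2), the cost of every $s$-$v$-path lies in $\Pi_v\up$.
With (C3), the minimal elements of $\Pi_t$ are therefore exactly $\YN$.
Together with one path for each of these elements, a certificate is an easily checked proof that the front is complete.
It is thus a witness for the \emph{finished decision problem} studied by \citet{BEMM}.
For $d=1$, it amounts to a node potential that proves a path shortest.

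The single-source fronts form a certificate, so $\kappa$ lies between the output sizes of the two versions of the problem.
The points of $\Pi_v$ need not be costs of paths, however, and one point may stand for exponentially many paths.
Our question is the following.

\begin{quote}
Can $\YN$ be computed in time polynomial in the input size $|I|$ and in $\kappa(I)$, without any knowledge of a small certificate?
\end{quote}

\subsection{Known Guarantees for Labeling Algorithms}

The leading exact algorithms, such as NAMOA* \citep{MP10} and BOA* \citep{BOA}, extend the costs of actual paths and prune them with lower bounds on the remaining cost; see \citet{Survey} for a survey.
A lower bound may be a single vector, a finite set, or a polyhedron obtained from weighted sums \citep{EG07}.

The closest earlier results are the optimality theorems of heuristic search.
\citet{MP10} show that NAMOA* is optimal in the number of path expansions among admissible search algorithms with the same consistent heuristic.
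\citet{Skyler} characterize the search nodes that a unidirectional search must expand.
These theorems fix the heuristic and the direction of search, and they count expansions of individual paths.
Our benchmark fixes neither, and it allows paths to be merged.
The difference can be exponential (Proposition~\ref{prop:gap}).

\subsection{Refinement Methods and Certificate-sensitive Algorithms}

Our algorithms are built from known ideas.
Rounding \citep{Warburton} and merging labels into their componentwise minimum \citep{Apex} are used to approximate the front, and bit scaling is classical \citep{Gabow}.
Refining a relaxation along an infeasible optimum underlies coarse-to-fine dynamic programming \citep{Raphael}, counterexample-guided abstraction refinement \citep{CEGAR} and dynamic discretization discovery \citep{DDD}.
For the last of these, \citet{HBW} optimize the refinement step.
Locating an unknown halfspace by volume-reducing cuts is a technique from learning theory \citep{MT94}.

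Running times in terms of the smallest certificate are known for set intersection \citep{DLM,BK02} and, by means of dyadic boxes, for database joins \citep{Tetris}.
The conflict number in Section~\ref{sec:two} is a relative of the alternation measure for set intersection.
We are not aware of an earlier guarantee of this type for MOSP.

\subsection{Results and Organization}

Section~\ref{sec:prelim} shows that labeling algorithms leave certificates behind.
It also introduces \emph{polyhedral certificates}, which account for weighted-sum bounds.
Their minimum size $\rho$ is at most $(2d+1)\kappa$ and can be exponentially smaller.

Section~\ref{sec:fixed} answers our question for every fixed $d$.
A bisection rule finds the front and a certificate in time polynomial in $|I|$ and $\kappa$ (Theorem~\ref{thm:bisect}).
A second rule finds the front in time polynomial in $|I|$ and $\rho$ (Theorem~\ref{thm:centroid}).

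Section~\ref{sec:two} treats two objectives.
Here time $\kappa\cdot\mathrm{poly}(|I|)$ suffices.
On acyclic graphs, the number of labels needed at a node equals, up to a factor polynomial in $|I|$, the largest number of paths no two of which can be merged (Theorem~\ref{thm:two}).

Section~\ref{sec:hard} shows that three natural extensions of these theorems fail unless $\cp=\cnp$.

\section{Preliminaries}\label{sec:prelim}

Let $n=|V|$, $m=|E|$ and $d\geq2$.
Parallel arcs are allowed, and rational costs can be scaled to integers.
We write $x\prec y$ if $x\leq y$ and $x\neq y$.
Thus $x\in\Ys$ if and only if $y\prec x$ for some $y\in\YN$.
A path is \emph{efficient} if it is an $s$-$t$-path with cost in $\YN$.

\emph{We assume that $G$ is acyclic and that every node lies on an $s$-$t$-path.}
A general graph is replaced by one with nodes $(v,h)$, $0\leq h<n$.
It has an arc from $(u,h)$ to $(v,h+1)$ of cost $c(e)$ for every arc $e=(u,v)$, and arcs of cost $0$ from $(t,h)$ to $(t,h+1)$.
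The source is $(s,0)$, the target is $(t,n-1)$, and nodes on no source-target path are deleted.
The front does not change.
Copying a certificate to all layers shows that $\kappa$, and likewise $\rho$ below, grows by a factor of at most $n$.

Let $b$ be the least positive integer such that $2^b>n\,c_i(e)$ for all $i$ and $e$.
All path costs lie in $B:=\{0,\dots,2^b-1\}^d$.
We count arithmetic operations, all of which act on numbers of polynomial length.

Our examples follow the pattern of the reduction of \citet{BEMM}.
A \emph{chain} is a sequence of nodes from $s$ to $t$ with two parallel arcs between consecutive nodes.
Such a pair of arcs is an \emph{$a$-link} if its costs are $(a,0)$ and $(0,a)$.
A \emph{guard} is an additional arc from $s$ to $t$, which we identify with its cost.

\subsection{Labeling Algorithms Produce Certificates}

\begin{definition}[Labeling Run]
A \emph{bound system} is a family of sets $H_v\subseteq\RR^d$ with $0\in H_t\up$ and $c(e)+H_v\subseteq H_u\up$ for every arc $e=(u,v)$.
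A point $x$ is \emph{pruned} at $v$ if $x+H_v\subseteq\Yw$.
A \emph{labeling run} is a family of sets $L_v$ of costs of $s$-$v$-paths with $0\in L_s$ such that, for every arc $e=(u,v)$, each point of $L_u+c(e)$ lies in $L_v\up$ or is pruned at $v$.
\end{definition}

Bound systems are the consistent heuristics of multiobjective search.
By induction, $H_v\up$ contains the cost of every $v$-$t$-path.
Examples are $H_v=\{0\}$, the vector of single-objective distances from $v$ to $t$, and the front of the $v$-$t$-paths.
Suppose that an algorithm discards a label $x$ at $v$ only if another label at $v$ is at most $x$, or if every point of $x+H_v$ is at least the cost of a known $s$-$t$-path.
Then the labels that it keeps form a labeling run.

\begin{proposition}\label{prop:run}
For every labeling run with finite sets $H_v$, there is a label certificate with
$|\Pi_v|\leq|L_v|+(|\YN|\,|H_v|+1)^{d-1}$ for all $v$.
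\end{proposition}

\begin{proof}
Let $R_v$ be the set of points of $\NN^d$ that are pruned at $v$.
The two properties of a bound system give $R_t\subseteq\Yw$ and $R_u+c(e)\subseteq R_v$.
Hence the sets $L_v\cup\min R_v$ form a label certificate.

Let $z\in\min R_v$ and $z_i>0$.
Decreasing $z_i$ by one destroys an inequality $z+h\geq y$ with $h\in H_v$ and $y\in\YN$, so $z_i=\lceil y_i-h_i\rceil$.
Each coordinate therefore takes at most $|\YN|\,|H_v|+1$ values on $\min R_v$.
An element of this antichain is determined by its first $d-1$ coordinates.
\end{proof}

Conversely, the usual runs can be much larger than the smallest certificate.

\begin{proposition}\label{prop:gap}
For every $k\geq1$, there is a biobjective instance with $n=2k+2$, $b=\cO(k)$ and $\kappa\leq2n$ on which every labeling run with convex sets $H_v$ has at least $2^k$ labels.
The same holds for the reversed instance.
\end{proposition}

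\begin{proof}
Let $g=2^{k+2}$.
Take the chain with links $1,2,\dots,2^{k-1},g,2^{k-1},\dots,2,1$ and the guards $(g,0)$ and $(0,g)$.
The instance is symmetric, and $\YN$ consists of the guards.
A certificate is given by $\Pi_v=\{0\}$ before the $g$-link and $\Pi_v=\YN$ after it.

Let $v$ be a node before the $g$-link and $x$ the cost of an $s$-$v$-path.
Take two $v$-$t$-paths through different arcs of the $g$-link, and let $h$ be the midpoint of their costs.
Then $h\in H_v\up$ by convexity.
Both coordinates of $x+h$ are at most $g/2+2(2^k-1)<g$, so $x$ is not pruned.
The costs of $s$-$v$-paths form an antichain, so by induction $L_v$ contains all of them.
At the tail of the $g$-link there are $2^k$.
\end{proof}

This covers all single-vector heuristics and all weighted-sum bounds.
Each of the three algorithms below solves these instances in polynomial time.

\subsection{Polyhedral Certificates}

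Weighted-sum bounds lead to infinite sets $H_v$, which Proposition~\ref{prop:run} does not cover.
We say that a halfspace \emph{separates} two points if it contains exactly one of them.

\begin{definition}[Polyhedral Certificate]
A \emph{polyhedral certificate} assigns to every node $v$ a finite set $L_v\subseteq\NN^d$ of labels, a set $D_v\subseteq\NN^d$ of discarded points, and a finite set $T_v$ of closed halfspaces, called \emph{tests}, such that
\begin{enumerate}[label=(P\arabic*),leftmargin=3.5em]
\item $0\in L_s$,
\item $L_u+c(e)\subseteq L_v\cup D_v$ and $D_u+c(e)\subseteq D_v$ for every arc $e=(u,v)$,
\item $D_t\subseteq\Ys$,
\item $T_v$ contains the halfspaces $x_i\geq z_i$ and $x_i\leq z_i$ for all $z\in L_v$ and all $i$, and
\item any $x\in D_v$ and $x'\in\NN^d\setminus D_v$ are separated by a test in $T_v$.
\end{enumerate}
Its size is $\sum_v(|L_v|+|T_v|)$. The smallest possible size is denoted by $\rho=\rho(I)$.
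\end{definition}

The tests may have arbitrary real coefficients.
Conditions (P1)--(P3) imply $\YN\subseteq L_t$.
A label certificate becomes a polyhedral one if we set $L_v=\Pi_v$ and $D_v=\{x\in\NN^d\mid z\prec x\text{ for some }z\in\Pi_v\}$, and use only the tests in (P4).
Hence
\[
|\YN|\leq\rho\leq(2d+1)\kappa .
\]

Call a labeling run \emph{strict} if it remains a labeling run when $\Yw$ is replaced by $\Ys$ in the definition of pruning.

\begin{proposition}\label{prop:strict}
Let $d$ be fixed.
If there is a strict labeling run in which every $H_v$ is a polyhedron given by at most $q$ inequalities, then $\rho$ is bounded by a polynomial in $n$, $q$, $|\YN|$ and $\sum_v|L_v|$.
\end{proposition}

\begin{proof}
Keep the sets $L_v$.
Let $D_v$ consist of all $x\in\NN^d$ such that $x+H_v\subseteq\Ys$ or $z\prec x$ for some $z\in L_v$.
Since $\Ys$ is closed upwards, (P1)--(P3) follow from the definitions of a bound system and a strict run.
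The tests in (P4) decide the second alternative in the definition of $D_v$.

For the first alternative, the hyperplanes $x_i=y_i$ with $y\in\YN$ cut $\RR^d$ into at most $(2|\YN|+1)^d$ relatively open boxes, and $\Ys$ is a union of some of them.
We have $x+H_v\not\subseteq\Ys$ if and only if $x\in Q-H_v$ for one of the other boxes $Q$.
Fourier--Motzkin elimination of $d$ variables describes $Q-H_v$ by a number of weak or strict inequalities that is polynomial in $q$.
We add the weak inequalities and the negations of the strict ones to $T_v$.
\end{proof}

\section{Small Certificates Suffice for a Fixed Number of Objectives}\label{sec:fixed}

Both algorithms in this section solve a relaxation in which a label may be altered at every node.
If the answer is wrong, they refine the relaxation along one path.
The analysis shows that this path carries information about \emph{every} certificate, and in particular about the smallest one.

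\begin{definition}[Relaxed Path]
A \emph{relaxed path} is an $s$-$t$-path with nodes $v_0,\dots,v_r$ and arcs $e_1,\dots,e_r$, together with points $\ell^0=0$ and $\ell^1,\dots,\ell^r\in\NN^d$.
We put $x^j:=\ell^{j-1}+c(e_j)$.
The \emph{value} of the relaxed path is $\ell^r$.
It is \emph{exact} if $\ell^j=x^j$ for all $j\geq1$.
\end{definition}

\begin{lemma}\label{lem:key}
Consider a polyhedral certificate and an inexact relaxed path whose value is not in $\Ys$.
Then, for some $j$, a test in $T_{v_j}$ separates $x^j$ from $\ell^j$.
\end{lemma}

\begin{proof}
Suppose not.
By (P4), $x^j\in L_{v_j}$ implies $\ell^j=x^j$.
By (P5), $x^j\in D_{v_j}$ implies $\ell^j\in D_{v_j}$.
Induction with (P1) and (P2) gives $x^j,\ell^j\in L_{v_j}\cup D_{v_j}$ for all $j$.
At an index with $x^j\neq\ell^j$, we thus have $\ell^j\in D_{v_j}$.
By (P2), the same holds at all later indices.
Hence $\ell^r\in D_t\subseteq\Ys$, a contradiction.
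\end{proof}

\subsection{Competing with Label Certificates}

For every node $v$ and every coordinate $i<d$, the algorithm keeps a partition of $\{0,\dots,2^b-1\}$ into intervals.
Initially, each partition has a single interval.
For $x\in B$, let $r_v(x)$ be obtained by replacing each $x_i$, $i<d$, by the left end of its interval.
The last coordinate is unchanged.

In each round, the algorithm sets $\Pi_s=\{0\}$ and computes, in topological order,
\[
\Pi_v=\min\{r_v(z+c(e))\mid e=(u,v)\in E,\ z\in\Pi_u\}.
\]
Rounding never increases a coordinate, so all arguments of $r_v$ lie in $B$.
Predecessor pointers give each point of $\Pi_t$ a relaxed path with that value and with $\ell^j=r_{v_j}(x^j)$.
If all these paths are exact, the algorithm outputs $\Pi_t$ and the family $(\Pi_v)$.
Otherwise it picks an inexact one.
For all $j$ and $i$ with $\ell^j_i\neq x^j_i$, it splits the interval at $(v_j,i)$ that contains these two numbers into equal halves.

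\begin{theorem}\label{thm:bisect}
For fixed $d$, the algorithm computes $\YN$ and a label certificate with $\cO(m(\kappa b)^d)$ arithmetic operations.
It refines the partitions in at most $2(d-1)\kappa b$ rounds.
\end{theorem}

\begin{proof}
Since $r_v(x)\leq x$, the family $(\Pi_v)$ satisfies (C1) and (C2) in every round.
On termination, $\Pi_t$ consists of path costs.
So (C3) holds, and $\Pi_t=\YN$.

Fix a label certificate of size $\kappa$ and regard it as a polyhedral one.
It has at most $2(d-1)\kappa$ tests on the first $d-1$ coordinates.
Each of them separates the integers below some threshold $\tau$ from the others.

Consider a round that refines.
We have $\YN\subseteq\Pi_t\up$ and $\Pi_t$ is an antichain, so $\Pi_t\cap\Ys=\emptyset$.
By Lemma~\ref{lem:key}, a test at some $v_j$ separates $x^j$ from $\ell^j$.
Its coordinate $i$ is less than $d$, and $\ell^j_i<\tau\leq x^j_i$.
The round therefore splits an interval at $(v_j,i)$ that contains both $\tau-1$ and $\tau$.
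For a given test, this can happen at most $b$ times.
This bounds the number $R$ of refining rounds as claimed.

A path visits a node at most once, so every partition has at most $R+1$ intervals.
We store $\Pi_v$ in an array, indexed by $(d-1)$-tuples of intervals, that holds the least last coordinate.
For each arc and coordinate, the rounding map is found by merging two sorted lists.
Prefix minima identify the minimal entries of an array.
A round thus takes $\cO(m(R+1)^{d-1})$ operations.
\end{proof}

\subsection{Competing with Polyhedral Certificates}

We now have to locate unknown halfspaces instead of unknown thresholds.
We use two classical results.
First, for fixed $d$, one can find an integer solution of a system of rational linear inequalities in $d$ variables, or decide that there is none, in polynomial time \citep{Lenstra}.
Clearing denominators extends this to strict inequalities, and binary search yields the lexicographically smallest solution in $B$.
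Second, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume \citep{Gruenbaum}.

A vector $w\in[-1,1]^{d+1}$ represents the possibly trivial halfspace $h_w=\{x\mid w^T(x,1)\geq0\}$.
For every node $v$, the algorithm keeps a set $P_v\subseteq B$, initially empty.
The hyperplanes $\{w\mid w^T(p,1)=0\}$, $p\in P_v$, cut $[-1,1]^{d+1}$ into full-dimensional polytopes, the \emph{cells} at $v$.
For $x,x'\in B$, write $x\sim_v x'$ if there is no cell at $v$ whose centroid $g$ is such that $h_g$ separates $x$ from $x'$.

A relaxed path is \emph{admissible} if $x^j,\ell^j\in B$ and $x^j\sim_{v_j}\ell^j$ for all $j\geq 1$.
Let $Z$ be the set of values of admissible paths.
Exact paths are admissible, so $\YN\subseteq Z$.

Let $M$ be the set of points output so far.
The algorithm stops when $Z\subseteq M\up$.
Otherwise it finds the lexicographically smallest $y\in Z\setminus M\up$ and an admissible path with value $y$.
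If this path is exact, it outputs $y$.
If not, it adds $x^j$ and $\ell^j$ to $P_{v_j}$ for all $j\geq1$.

\begin{theorem}\label{thm:centroid}
For fixed $d$, the algorithm enumerates $\YN$ in time polynomial in $|I|$ and $\rho$.
\end{theorem}

\begin{proof}
\emph{Correctness.}
The chosen point $y$ is never in $\Ys$.
Otherwise some $y'\in\YN$ with $y'\prec y$ would be a lexicographically smaller point of $Z\setminus M\up$.
If the path is exact, then $y$ is a path cost, and so $y$ is a new point of $\YN$.
On termination $\YN\subseteq Z\subseteq M\up$, and hence $M=\YN$.

\emph{Number of rounds.}
At most $|\YN|\leq\rho$ rounds produce an output.
For the others, fix a polyhedral certificate of size $\rho$.
Since $B$ is finite, for each test $h\in T_v$ there is a vector $w\in(-1,1)^{d+1}$ such that $w^T(p,1)$ is positive for $p\in B\cap h$ and negative for $p\in B\setminus h$.
We fix such a vector and follow the unique cell $C_h$ at $v$ that contains it.

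In a round without output, Lemma~\ref{lem:key} gives a test $h\in T_{v_j}$ that separates $x^j$ from $\ell^j$.
Let $g$ be the centroid of $C_h$.
The path is admissible, so $h_g$ does not separate these points.
Hence $h$ and $h_g$ disagree on some $p\in\{x^j,\ell^j\}$.
If $\sigma$ is the sign of $w^T(p,1)$, then $\sigma g^T(p,1)\leq0$.
After $p$ has been added, every point $w'$ of the new cell $C_h$ satisfies
\[
\sigma w'^T(p,1)\geq0\geq\sigma g^T(p,1).
\]
So the volume of $C_h$ is multiplied by at most $1-1/\mathrm e$.

Every cell is defined by inequalities with integer coefficients of absolute value at most $2^b$.
By Cramer's rule, the coordinates of any one vertex have a common denominator $2^{\cO(b)}$.
A cell contains a full-dimensional simplex on $d+2$ of its vertices, and therefore has volume at least $2^{-\cO(b)}$.
Each test is thus responsible for $\cO(b)$ rounds.
There are $\cO(\rho b)$ rounds in total, and $|P_v|=\cO(\rho b)$.

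\emph{Time per round.}
In fixed dimension, there are polynomially many cells, and their centroids can be computed exactly in polynomial time by triangulation.
Each relation $\sim_v$ then has polynomially many classes.
A class is the set of points of $B$ that satisfy a system of weak and strict inequalities.
We list the classes by inserting the halfspaces one at a time and applying Lenstra's algorithm.
At $s$, we use only the class $\{0\}$.

For an arc $e=(u,v)$, join a class $K$ at $u$ to a class $K'$ at $v$ if some $\ell\in K$ has $\ell+c(e)\in K'$.
Lenstra's algorithm decides this and provides $\ell$.
The set $Z$ is the union of the classes at $t$ that are reachable from $\{0\}$.
The witnesses $\ell$ give an admissible path for any point of such a class.
Finally, the coordinates of the points of $M$ divide $B\setminus M\up$ into at most $(|M|+1)^d$ boxes.
We find $y$ by lexicographic minimization over each intersection of a reachable class with a box.
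\end{proof}

With Propositions~\ref{prop:run} and~\ref{prop:strict}, we obtain a sufficient condition for output-sensitivity that requires only the existence of good bounds.

\begin{corollary}
Let $d$ be fixed.
Suppose that every instance of a class admits a labeling run with finite bound sets, or a strict labeling run with polyhedral bound sets.
Suppose also that the number of labels, and the number of points or inequalities in the bound sets, are polynomial in $|I|$ and $|\YN|$.
Then the algorithm of Theorem~\ref{thm:centroid} is output-sensitive on this class, whether or not these bound sets can be computed efficiently.
\end{corollary}

\section{Two Objectives: Linear Time and a Min-max Theorem}\label{sec:two}

The parameter $\kappa$ is defined by a global minimization.
It has a natural lower bound that looks at one node at a time.
Let $x\wedge x'$ denote the componentwise minimum.

\begin{definition}[Conflict Number]
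Two costs $x,x'$ of $s$-$v$-paths \emph{conflict} at $v$ if $(x\wedge x')+c(Q)\notin\Yw$ for some $v$-$t$-path $Q$.
The \emph{conflict number} $\iota_v$ is the largest size of a set of pairwise conflicting costs at $v$.
We put $\iota=\sum_v\iota_v$.
\end{definition}

In words, two labels conflict if merging them would change the front.

\begin{lemma}\label{lem:weak}
Every label certificate satisfies $|\Pi_v|\geq\iota_v$ for all $v$.
\end{lemma}

\begin{proof}
Every cost of an $s$-$v$-path is at least some $z\in\Pi_v$.
If $x,x'\geq z$, then $(x\wedge x')+c(Q)\geq z+c(Q)\in\Pi_t\up\subseteq\Yw$ for every $v$-$t$-path $Q$.
So $x$ and $x'$ do not conflict.
\end{proof}

As an example, contract the middle link in the proof of Proposition~\ref{prop:gap}, and use guards with $g=2^k-1$.
Every chain path has coordinate sum $2g$, so its cost lies in $\Ys$.
Take $L_s=\{0\}$, $L_t=\YN$ and no other labels.
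For $v\neq s$, let $D_v$ consist of the points whose coordinate sum is at least the sum of the links before $v$.
This shows that $\rho=\cO(k)$.
At the middle node, the costs $(a,g-a)$ and $(a',g-a')$ conflict if $a'\geq a+2$, because of the completion with cost $(g-a-1,a+1)$.
Hence $\kappa\geq2^{k-1}$, and polyhedral certificates can be exponentially smaller than label certificates.

For two objectives, the bound of Lemma~\ref{lem:weak} is nearly attained at all nodes simultaneously.

\begin{theorem}\label{thm:two}
For $d=2$, one can compute $\YN$ and a label certificate with $|\Pi_v|\leq5n(b+1)\iota_v$ for all $v$, using
$\cO\bigl(nb\sum_v\deg(v)\,\iota_v\bigr)$ arithmetic operations.
In particular,
\[
\iota\leq\kappa\leq5n(b+1)\,\iota ,
\]
and the running time is $\kappa\cdot\mathrm{poly}(|I|)$.
\end{theorem}

\subsection{The Scaling Algorithm}

Let $a_j(e)=\lfloor c_1(e)/2^j\rfloor$, and extend $a_j$ additively to paths.
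Then $a_b=0$ and $a_0=c_1$.
A path $P$ has fewer than $n$ arcs, so
\begin{equation}\label{eq:round}
2^ja_j(P)\leq c_1(P)<2^j(a_j(P)+n)
\quad\text{and}\quad
0\leq a_j(P)-2a_{j+1}(P)<n .
\end{equation}

The algorithm runs in phases $j=b,b-1,\dots,0$.
In phase $j$, it has sets $A_j(v)\subseteq\NN$, starting with $A_b(v)=\{0\}$.
The graph $G_j$ has the \emph{states} $(v,\alpha)$, $\alpha\in A_j(v)$, as its nodes.
For every $e=(u,v)$, it has an arc of length $c_2(e)$ from $(u,\alpha)$ to $(v,\alpha+a_j(e))$ whenever both are states.
A path of $G$ that starts at $s$ \emph{lifts} to $G_j$ if $(v,a_j(P'))$ is a state for each of its prefixes $P'$, where $v$ is the last node of $P'$.

A forward pass computes the distances $f_j(v,\alpha)$ from $(s,0)$ in $G_j$.
A backward pass computes
\begin{align*}
g_j(t,\alpha)&=\min\{f_j(t,\beta)\mid\beta\in A_j(t),\ \beta\leq\alpha-n\},\\
g_j(u,\alpha)&=\max\{g_j(v,\alpha+a_j(e))-c_2(e)\mid e=(u,v),\ \alpha+a_j(e)\in A_j(v)\}\quad(u\neq t),
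\end{align*}
where $\min\emptyset=\infty$ and $\max\emptyset=-\infty$.
A state is \emph{live} if $f_j(v,\alpha)<g_j(v,\alpha)$.
For $j\geq1$, the next phase uses
\[
A_{j-1}(v)=\{2\alpha+r\mid(v,\alpha)\text{ is live in }G_j,\ r\in\{0,\dots,n-1\}\}.
\]
At the end, the algorithm outputs the minimal points $(\alpha,f_0(t,\alpha))$ with $f_0(t,\alpha)<\infty$.

By the two recursions, a state is live if and only if it lies on the lift of an $s$-$t$-path $P$ with $c_2(P)<g_j(t,a_j(P))$.
This inequality says that
\begin{equation}\label{eq:live}
\text{no $s$-$t$-path $R$ that lifts to $G_j$ has $a_j(R)\leq a_j(P)-n$ and $c_2(R)\leq c_2(P)$.}
\end{equation}

\begin{lemma}\label{lem:lift}
Every efficient path lifts to every $G_j$. In particular, the algorithm outputs $\YN$.
\end{lemma}

\begin{proof}
All paths lift to $G_b$.
Let $P$ be an efficient path that lifts to $G_j$, where $j\geq1$.
By \eqref{eq:round}, a path $R$ that violates \eqref{eq:live} would have $c_1(R)<2^ja_j(P)\leq c_1(P)$, and so would dominate $P$.
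Hence all states of $P$ are live, and \eqref{eq:round} shows that $P$ lifts to $G_{j-1}$.
In phase $0$, the finite points $(\alpha,f_0(t,\alpha))$ are path costs, and they include $\YN$.
\end{proof}

\begin{lemma}\label{lem:count}
We have $|A_j(v)|\leq5n\iota_v$ for all $j$ and $v$.
\end{lemma}

\begin{proof}
This is clear for $j=b$.
For $j\geq1$, we bound $|A_{j-1}(v)|$.
For each live state $(v,\alpha)$ of $G_j$, fix a path $P_\alpha$ through it that satisfies \eqref{eq:live}.
Split it at $v$ into a prefix $P'_\alpha$ and a suffix $P''_\alpha$.

We claim that $c(P'_\alpha)$ and $c(P'_\beta)$ conflict whenever $\beta\leq\alpha-2n$.
If not, there is an efficient path $R$ with $c(R)\leq(c(P'_\alpha)\wedge c(P'_\beta))+c(P''_\alpha)$.
Then $c_2(R)\leq c_2(P_\alpha)$.
Since $G$ is acyclic, $P'_\beta P''_\alpha$ is a path, and \eqref{eq:round} gives
\[
2^ja_j(R)\leq c_1(R)\leq c_1(P'_\beta P''_\alpha)<2^j\bigl(a_j(P_\alpha)-\alpha+\beta+n\bigr)\leq2^j\bigl(a_j(P_\alpha)-n\bigr).
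\]
By Lemma~\ref{lem:lift}, $R$ lifts to $G_j$. This contradicts \eqref{eq:live}.

A greedy scan therefore covers the live values at $v$ by at most $\iota_v$ intervals of $2n$ consecutive integers.
Each interval contributes at most $5n-2$ elements to $A_{j-1}(v)$.
\end{proof}

\subsection{Extracting a Certificate}

The certificate records why each state was abandoned, at the scale at which this happened.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If the sets $A_j(v)$ are kept sorted, Lemma~\ref{lem:count} shows that a phase takes $\cO(n\sum_v\deg(v)\iota_v)$ operations.
It remains to construct the certificate.
Let $h_0=f_0$ and $h_j=\max\{f_j,g_j\}$ for $j\geq1$.
Put
\[
Z_j(v)=\{(2^i\alpha,\,h_i(v,\alpha))\mid j\leq i\leq b,\ \alpha\in A_i(v),\ h_i(v,\alpha)<\infty\}\subseteq\NN^2 .
\]
Let $c^j(e)=(2^ja_j(e),c_2(e))$, so that $c^b\leq\dots\leq c^0=c$.
We prove the following by downward induction on $j$.
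\begin{enumerate}[label=(\alph*)]
\item If an $s$-$v$-path $P$ does not lift to $G_j$, then $c^j(P)\in Z_j(v)\up$.
\item For every arc $e=(u,v)$, we have $Z_j(u)+c^j(e)\subseteq Z_j(v)\up$.
\end{enumerate}

Statement (a) is vacuous for $j=b$.
For $j<b$, take a prefix $P'$ of $P$, with last node $w$, such that $a_j(P')\notin A_j(w)$.
We claim that $c^{j+1}(P')\in Z_{j+1}(w)\up$.
If $P'$ does not lift to $G_{j+1}$, this is (a) for $j+1$.
If it does, its last state is not live, by \eqref{eq:round}.
At that state $h_{j+1}=f_{j+1}\leq c_2(P')$, and the claim follows again.
Applying (b) for $j+1$ along the rest of $P$ gives
$c^j(P)\geq c^{j+1}(P)\in Z_{j+1}(v)\up\subseteq Z_j(v)\up$.

In (b), the points from phases $i>j$ are covered by the induction hypothesis.
Consider a point $z=(2^j\alpha,h_j(u,\alpha))$ from phase $j$, and let $\alpha'=\alpha+a_j(e)$.
If $(v,\alpha')$ is a state, then
\[
f_j(v,\alpha')\leq f_j(u,\alpha)+c_2(e)\quad\text{and}\quad g_j(v,\alpha')\leq g_j(u,\alpha)+c_2(e).
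\]
Hence $z+c^j(e)\geq(2^j\alpha',h_j(v,\alpha'))\in Z_j(v)$.
Otherwise let $P$ be a path that attains $f_j(u,\alpha)$.
The path $Pe$ does not lift to $G_j$, so (a) gives $z+c^j(e)\geq c^j(Pe)\in Z_j(v)\up$.

Now let $\Pi_v=Z_0(v)$. Its size is at most $5n(b+1)\iota_v$.
Condition (C1) holds since $f_0(s,0)=0$, and (C2) is (b) for $j=0$.
For (C3), the points of $\Pi_t$ from phase $0$ are path costs.
For a point from a phase $j\geq1$, the value $g_j(t,\alpha)$ is finite.
So some $s$-$t$-path $R$ has $a_j(R)\leq\alpha-n$ and $c_2(R)=g_j(t,\alpha)$.
By \eqref{eq:round}, $c(R)\leq(2^j\alpha,h_j(t,\alpha))$.
\end{proof}

We note a consequence that does not mention certificates.
Let $\cY_{sv}$ and $\cY_{vt}$ be the fronts of the $s$-$v$-paths and the $v$-$t$-paths.
Martins' algorithm pays for all sets $\cY_{sv}$, or for all sets $\cY_{vt}$ if it is run backwards.
The scaling algorithm gets the better of the two directions at each node separately.

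\begin{corollary}
For $d=2$, the front of an acyclic instance can be computed with
\[
\cO\Bigl(nb\sum_v\deg(v)\min\bigl\{|\cY_{sv}|,\ |\YN|\,|\cY_{vt}|\bigr\}\Bigr)
\]
arithmetic operations.
\end{corollary}

\begin{proof}
The sets $\cY_{sv}$ form a label certificate, so $\iota_v\leq|\cY_{sv}|$ by Lemma~\ref{lem:weak}.
With $H_v=\cY_{vt}$, every cost of an $s$-$v$-path is pruned at $v$.
So $L_s=\{0\}$ and $L_v=\emptyset$ for $v\neq s$ is a labeling run.
Proposition~\ref{prop:run} and Lemma~\ref{lem:weak} give $\iota_v\leq|\YN|\,|\cY_{vt}|+2$.
\end{proof}

\section{Examples of Hard Problems}\label{sec:hard}

\subsection{Conflict Numbers for Four Objectives, and Ties}

We first show that Theorem~\ref{thm:bisect} does not hold with $\iota$ in place of $\kappa$, and that Theorem~\ref{thm:centroid} needs strict dominance in (P3).
Let $\rho'$ be defined like $\rho$, but with (P3) weakened to $D_t\subseteq\Yw$.

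\begin{proposition}\label{prop:limits}
Unless $\cp=\cnp$, the front cannot be computed
\begin{enumerate}[label=(\roman*)]
\item for $d=4$ in time polynomial in $|I|$ and $\iota$, or
\item for $d=2$ in time polynomial in $|I|$ and $\rho'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a subset sum instance with positive integers $a_1,\dots,a_N$ of sum $S$ and a target $0\leq k\leq S$.

For (ii), use the chain with links $a_1,\dots,a_N$ and the guards $(k+1,0)$ and $(0,S-k+1)$.
The point $(k,S-k)$ is in $\YN$ if and only if the subset sum instance is solvable.
In that case, every $x\in\NN^2$ with $x_1+x_2\geq S$ lies in $\Yw$.
Take $L_s=\{0\}$, let $L_t$ consist of the guards, and use no other labels.
Let $D_v$ consist of the points whose coordinate sum is at least the sum of the links before $v$.
This shows that $\rho'=\cO(N)$ on solvable instances.
Running the assumed algorithm with a polynomial time limit thus decides subset sum.

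For (i), concatenate two copies of the chain, one on objectives $1,2$ and one on objectives $3,4$.
Add the two guards for each pair of objectives, as arcs from $s$ to $t$.
If the instance is solvable, the path cost $(k,S-k,k,S-k)$ lies above no guard.
If it is not, every traversal of either copy costs at least as much as some guard, and $\YN$ consists of the four guards.

In the latter case $\iota\leq4n$.
Indeed, if $v$ is in the first copy, then every $v$-$t$-path has its cost in $\Yw$, so there are no conflicts at $v$.
If $v$ is in the second copy, then every cost of an $s$-$v$-path lies above a guard, and two costs above the same guard do not conflict.
So the instance is unsolvable if and only if the assumed algorithm halts within a polynomial time limit and outputs exactly the guards.
\end{proof}

\subsection{An Unbounded Number of Objectives}

A \emph{resolution refutation} of a CNF formula $F$ is a sequence of non-tautological clauses that ends with the empty clause.
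Each clause is either \emph{initial}, which means that it contains a clause of $F$, or it contains the resolvent of two earlier clauses on some \emph{pivot} variable.
\citet[Theorem~1]{AM20} prove the following.
Unless $\cp=\cnp$, no algorithm finds a refutation of every unsatisfiable $F$ in time polynomial in the size of $F$ and the length of its shortest refutation.
We transfer this result using the familiar view of a refutation as a strategy that queries and forgets variables \citep{Pudlak}.

\begin{theorem}\label{thm:hard}
Let $d$ be part of the input.
Unless $\cp=\cnp$, no algorithm computes a label certificate in time polynomial in $|I|$ and $\kappa$, even if $G$ is a chain with guards.
\end{theorem}

\begin{proof}
Let $F$ be an unsatisfiable formula in the variables $\xi_1,\dots,\xi_N$, without empty or tautological clauses.
For $T\geq1$, the formula $F_T$ has the variables $\xi_i^r$, $1\leq r\leq T$, ordered first by $r$ and then by $i$.
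It consists of the clauses of $F$ in copy $T$ and, for all $i$ and $r<T$, the two clauses that express $\xi_i^r=\xi_i^{r+1}$.

The instance $I_T$ has one objective for each clause $C$ of $F_T$.
Its chain has one pair of arcs for each variable, in the order above, with one arc for each truth value.
An arc costs $1$ in objective $C$ if its value falsifies a literal of $C$, and $0$ otherwise.
For each $C$, there is a guard that costs $|C|$ in objective $C$ and $0$ elsewhere.
Since $F_T$ is unsatisfiable, $\YN$ consists of the guards.
For a partial assignment $\alpha$, let $z(\alpha)$ be the vector that counts the falsified literals of each clause.

\medskip
\emph{Claim 1. If $F$ has a refutation of length at most $T$, then $\kappa(I_T)\leq(NT+1)(2T+d)$.}

Let $K_1,K_2,\dots$ be the refutation.
Index the nodes other than $t$ by pairs $(r,i)$ with $1\leq r\leq T$ and $0\leq i<N$, where $\xi^r_{i+1}$ is the next variable.
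Let $\cA(r,i)$ contain the partial assignments obtained as follows.
Choose a clause $K=K_q$ that is initial or has $q\leq T-r+1$; for $r=1$, choose only the last, empty clause.
Falsify the literals of $K$, using copy $r$ for indices up to $i$ and copy $r-1$ for the others.
If $K$ is not initial, and its pivot has index at most $i$ and does not occur in $K$, also give copy $r$ of the pivot either value.
Then $|\cA(r,i)|\leq2T$.

Extend some $\alpha\in\cA(r,i)$ by a value for $\xi^r_{i+1}$.
We show that the extension falsifies a clause of $F_T$ or contains an assignment of the next node.
If $\xi_{i+1}$ occurs in $K$ and the new value differs from that of $\xi^{r-1}_{i+1}$, then an equality clause is falsified.
Assume that this does not happen.
\begin{itemize}
\item If $i+1<N$, the extension contains a member of $\cA(r,i+1)$ for the same clause $K$.
\item If $i+1=N$ and $r<T$, it falsifies $K$ in copy $r$. If $K$ is not initial, it also assigns the pivot, and so falsifies an earlier clause of the refutation in copy $r$. In both cases it contains a member of $\cA(r+1,0)$.
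\item If $i+1=N$ and $r=T$, then $K$ is initial, and a clause of $F$ is falsified in copy $T$.
\end{itemize}
Place the guards at every node, and add the points $z(\alpha)$, $\alpha\in\cA(r,i)$, at node $(r,i)$.
Since $z$ is additive and monotone under inclusion, this is a label certificate.

\medskip
\emph{Claim 2. A label certificate of $I_T$ can be turned into a refutation of $F$ in polynomial time.}

Let $v_p$ be the node after the first $p$ variables.
Select $0\in\Pi_s$.
For each selected $z\in\Pi_{v_p}$ with $p<NT$ and each value $\beta\in\{0,1\}$ of the next variable $\xi$, select some $z^\beta\in\Pi_{v_{p+1}}$ with $z^\beta\leq z+c(e^\beta)$, where $e^\beta$ is the arc for $\xi=\beta$.

Let $n_p(C)$ be the number of literals of $C$ on the first $p$ variables.
By induction, every selected $z$ at $v_p$ has $z_C\leq n_p(C)$.
Call $C$ \emph{full} in $z$ if equality holds.
Let $K(z)$ consist of the literals on the first $p$ variables that occur in full clauses.
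At $s$, this clause is empty.
At $t$, it contains a clause of $F_T$, by (C3).
If $C$ is full in $z^\beta$, then
\[
n_{p+1}(C)=z^\beta_C\leq z_C+c_C(e^\beta)\leq n_p(C)+c_C(e^\beta)\leq n_{p+1}(C).
\]
So $C$ is full in $z$, and its literal on $\xi$, if there is one, is falsified by $\beta$.
Consequently,
\[
K(z^0)\subseteq K(z)\cup\{\xi\}\quad\text{and}\quad K(z^1)\subseteq K(z)\cup\{\neg\xi\}.
\]

Now identify all copies of each variable, which preserves these inclusions.
Going backwards from $t$, we derive from $F$ a subclause of every non-tautological $K(z)$.
At $t$, such a clause contains a clause of $F$, because the equality clauses have become tautologies.
At an earlier node, if $K(z)$ contains $\xi$ or $\neg\xi$, then it contains $K(z^0)$ or $K(z^1)$, respectively, and we reuse the subclause derived for it.
Otherwise both $K(z^0)$ and $K(z^1)$ are non-tautological.
Then $K(z)$ contains one of their two subclauses or the resolvent of these.
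At $s$, we obtain the empty clause.

\medskip
Suppose that the algorithm in the statement exists.
For $T=1,2,\dots$, run it on $I_T$ with the time limit that corresponds to the bound in Claim~1.
It returns a certificate at the latest when $T$ reaches the length of a shortest refutation of $F$.
Claim~2 then yields a refutation, and the total time is polynomial in this length and the size of $F$.
Hence $\cp=\cnp$.
\end{proof}

\section{Conclusion}

For a fixed number of objectives, computing the Pareto-front of MOSP is at most polynomially harder than writing down the smallest label certificate or polyhedral certificate for it.
Thus the hardness found by \citet{BEMM} can arise only on instances without small certificates.
For two objectives on acyclic graphs, the number of labels that an instance needs is determined, up to a factor $\cO(nb)$, by pairs of paths that cannot be merged.
These guarantees compare with certificates and labeling runs, not with arbitrary algorithms, and we have not tested the algorithms in practice.

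\paragraph{Three or More Objectives}
Theorem~\ref{thm:bisect} has exponent $d$ in $\kappa$.
We do not know whether the linear dependence in Theorem~\ref{thm:two} extends to any $d\geq3$.
Whether $\iota$ and $\kappa$ are polynomially related for $d=3$, up to factors polynomial in $|I|$, is also open.

\paragraph{Algorithms without Certificates}
Theorem~\ref{thm:hard} applies to algorithms that output a certificate.
It does not exclude an algorithm for unbounded $d$ that outputs only the front, in time polynomial in $|I|$ and $\kappa$.

\paragraph{Other Combinatorial Problems}
Our results apply to dynamic programs that are path problems in a graph of polynomial size, such as the unconstrained multiobjective problem.
It would be interesting to have natural certificates, and algorithms that compete with them, for spanning trees and assignments.

\begin{thebibliography}{99}
\small

\bibitem[Abo Khamis et~al.(2016)]{Tetris}
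M.~Abo Khamis, H.~Q. Ngo, C.~R\'e, and A.~Rudra.
Joins via geometric resolutions: Worst case and beyond.
\emph{ACM Transactions on Database Systems} 41, 2016.

\bibitem[Atserias and M\"uller(2020)]{AM20}
A.~Atserias and M.~M\"uller.
Automating resolution is NP-hard.
\emph{Journal of the ACM} 67, 2020. Theorem numbering as in arXiv:1904.02991.

\bibitem[Barbay and Kenyon(2002)]{BK02}
J.~Barbay and C.~Kenyon.
Adaptive intersection and $t$-threshold problems.
In \emph{SODA}, 2002.

\bibitem[B\"okler et~al.(2017)]{BEMM}
F.~B\"okler, M.~Ehrgott, C.~Morris, and P.~Mutzel.
Output-sensitive complexity of multiobjective combinatorial optimization.
\emph{Journal of Multi-Criteria Decision Analysis} 24, 2017. arXiv:1610.07204.

\bibitem[Boland et~al.(2017)]{DDD}
N.~Boland, M.~Hewitt, L.~Marshall, and M.~Savelsbergh.
The continuous-time service network design problem.
\emph{Operations Research} 65, 2017.

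\bibitem[Clarke et~al.(2000)]{CEGAR}
E.~Clarke, O.~Grumberg, S.~Jha, Y.~Lu, and H.~Veith.
Counterexample-guided abstraction refinement.
In \emph{CAV}, 2000.

\bibitem[Demaine et~al.(2000)]{DLM}
E.~D. Demaine, A.~L\'opez-Ortiz, and J.~I. Munro.
Adaptive set intersections, unions, and differences.
In \emph{SODA}, 2000.

\bibitem[Ehrgott and Gandibleux(2007)]{EG07}
M.~Ehrgott and X.~Gandibleux.
Bound sets for biobjective combinatorial optimization problems.
\emph{Computers \& Operations Research} 34, 2007.

\bibitem[Gabow(1985)]{Gabow}
H.~N. Gabow.
Scaling algorithms for network problems.
\emph{Journal of Computer and System Sciences} 31, 1985.

\bibitem[Gr\"unbaum(1960)]{Gruenbaum}
B.~Gr\"unbaum.
Partitions of mass-distributions and of convex bodies by hyperplanes.
\emph{Pacific Journal of Mathematics} 10, 1960.

\bibitem[Helber et~al.(2026)]{HBW}
A.~Helber, O.~Bachtler, and T.~W\"ullner.
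Optimal refinement in dynamic discretisation discovery for continuous-time service network design.
arXiv:2609.39269, 2026.

\bibitem[Hern\'andez et~al.(2023)]{BOA}
C.~Hern\'andez et~al.
Simple and efficient bi-objective search algorithms via fast dominance checks.
\emph{Artificial Intelligence} 314, 2023.

\bibitem[Lenstra(1983)]{Lenstra}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Mathematics of Operations Research} 8, 1983.

\bibitem[Maass and Tur\'an(1994)]{MT94}
W.~Maass and G.~Tur\'an.
How fast can a threshold gate learn?
In \emph{Computational Learning Theory and Natural Learning Systems}, vol.~1. MIT Press, 1994.

\bibitem[Mandow and P\'erez de la Cruz(2010)]{MP10}
L.~Mandow and J.~L. P\'erez de la Cruz.
Multiobjective A* search with consistent heuristics.
\emph{Journal of the ACM} 57, 2010.

\bibitem[Martins(1984)]{Martins}
E.~Q.~V. Martins.
On a multicriteria shortest path problem.
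\emph{European Journal of Operational Research} 16, 1984.

\bibitem[Pudl\'ak(2000)]{Pudlak}
P.~Pudl\'ak.
Proofs as games.
\emph{American Mathematical Monthly} 107, 2000.

\bibitem[Raphael(2001)]{Raphael}
C.~Raphael.
Coarse-to-fine dynamic programming.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 23, 2001.

\bibitem[Salzman et~al.(2025)]{Survey}
O.~Salzman, C.~Hern\'andez Ulloa, A.~Felner, and S.~Koenig.
Multi-objective search: Algorithms, applications, and emerging directions.
arXiv:2510.25504, 2025.

\bibitem[Skyler et~al.(2024)]{Skyler}
S.~Skyler et~al.
Theoretical study on multi-objective heuristic search.
In \emph{IJCAI}, 2024.

\bibitem[Warburton(1987)]{Warburton}
A.~Warburton.
Approximation of Pareto optima in multiple-objective, shortest-path problems.
\emph{Operations Research} 35, 1987.

\bibitem[Zhang et~al.(2022)]{Apex}
H.~Zhang, O.~Salzman, T.~K.~S. Kumar, A.~Felner, C.~Hern\'andez Ulloa, and S.~Koenig.
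A*pex: Efficient approximate multi-objective search on graphs.
In \emph{ICAPS}, 2022.

\end{thebibliography}
\end{document}
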